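# On the Macroscopic Information Needed for String Stability of a Constant-Spacing Platoon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how wide an average of traffic data must be in order to produce String Stability. The platoon consists of identical unconstrained double integrators, with constant spacing, exact measurements and arbitrary constant delays. Each vehicle measures its own gap and speed and receives one scalar, the mean speed of the vehicles ahead. For vehicle $i$ this mean is taken over an exponential window of length about $r_i$. One linear law, with no leader signal and no acceleration feedforward, gives Disturbance String Stability if $r_i\gtrsim\sqrt i$. It also bounds the accelerations under an explicit summability condition, whose borderline is $r_i\asymp\sqrt{i\log i}$, and it gives Asymptotic String Stability if $r_i\gtrsim i$. The first and third conditions are necessary for every look-ahead controller with bounded gain and delayed vehicle-to-vehicle messages, even a nonlinear and heterogeneous one. The second is necessary for identical linear controllers. In the same bounded-gain class, means and variances of gaps and relative speeds never yield String Stability.

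## I. Introduction

A platoon is String Stable when its spacing errors admit bounds that do not depend on the number of vehicles (see [5], [6]). With constant spacing, this property requires non-local information. Identical linear predecessor-following controllers fail [7]. A limited communication range does not remove the obstruction [8], and neither do identical nonlinear sampled-data controllers with relative measurements and local messages [9]. The usual remedy is to send the state of the leader to every vehicle (see [5], [7], [10]).

Mirabilio, Iovine, De Santis, Di Benedetto and Pola [1] proposed to share macroscopic quantities instead. In their scheme, each vehicle receives means and variances of the gaps and relative speeds of its predecessors. The approach has since been extended to constant spacing [2], disturbances [3] and asynchronous sampling [4]. The conclusions of [1] ask whether density information could be enough to control a platoon, and what happens in the presence of delays.

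In [1], however, every vehicle also copies the input of its predecessor without delay. This term decouples the spacing errors by itself. The macroscopic term is then handled as a perturbation by a small-gain argument, and the theorem remains true when that term is switched off. The question behind the approach is therefore still to be answered: *can macroscopic information be the cause of String Stability, and if so, which information is needed?*

We answer it for unconstrained double integrators with exact measurements and constant delays.

1. **Density and variance are not enough.** Once vehicle-to-vehicle (V2V) messages have a positive delay, no bounded-gain look-ahead controller fed by these statistics is String Stable (Theorem 3). This covers the law of [1] with a delayed feedforward term.
2. **The mean speed is enough.** The mean speed of the predecessors, delivered by the infrastructure (V2I) with a common latency, replaces both the leader signal and the feedforward term (Theorem 1). The weight of each vehicle in this mean, including the leader, tends to zero along the platoon.
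3. **The required averaging window is determined exactly.** There are three thresholds: $\sqrt i$ for spacing errors under disturbances, $\sqrt{i\log i}$ for accelerations, and $i$ for initial errors (Theorems 1 and 2). The middle one is proved necessary for identical linear controllers, and the other two for the whole bounded-gain class.

The closest result on growing neighborhoods is [11]. It shows that neighborhoods of size $N^{2/3}$ preserve closed-loop stability of consensus on a ring, but it does not concern error bounds uniform in $N$. Multi-predecessor information is used in [12] to reduce a positive time headway. A speed shared by the platoon appears in [10], [13], and the cascade structure of our law is related to serial consensus [14].

Our lower bounds follow the finite-propagation idea of [9], in a weighted form similar to [15], because an average has unbounded range. The upper bounds combine non-oscillation of delay equations [16] with a change of variables of the kind used in asymptotic integration [17].

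Section II gives the model and the definitions, and Section III describes the information and the controller classes. Section IV contains the control law and the results. Examples are given in Section V and conclusions in Section VI. All proofs are in the Appendix.

**Notation.** For real vectors, $|\cdot|$ is the maximum norm. $\mathcal M$ is the convolution algebra of finite signed measures on $[0,\infty)$. A measure is identified with its Laplace transform, so products denote convolutions. For a signal, $\|\cdot\|$ is the $\mathcal L_\infty$ norm. For a measure it is the total variation, which equals the $\mathcal L_\infty$ gain. For a vector or matrix of such objects it is the largest column sum of the norms. If $K$ is a probability measure, then $(1-K)/s$ is the tail function $K((t,\infty))$, whose integral is the mean of $K$. Constants $C$ may change from line to line, and never depend on $N$, on the vehicle, on time or on the data.

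## II. Modeling and String Stability definitions

### A. Platoon modeling

Vehicle $0$ leads the followers $1,\dots,N$. Positions and speeds satisfy
$$\dot p_i=v_i,\qquad \dot v_0=d_0,\qquad \dot v_i(t)=u_i(t-\tau)+d_i(t)\quad(i\ge1).\tag{1}$$
Here $\tau\ge0$ is a known actuation delay, $u_i(t)=0$ for $t<0$, and the disturbances $d_i$ are bounded and measurable. The manoeuvre $d_0$ of the leader is not known in advance. Given the desired distance $\Delta\bar p$, set
$$e_i=p_{i-1}-p_i-\Delta\bar p,\qquad \chi_i=(e_i,\dot e_i),\qquad \chi_0=0 .$$
The platoon is in *uniform flow* when all $\chi_i$ vanish. Speeds and inputs are not constrained, and controllers start at rest.

### B. String Stability definitions

The first definition is that of [1], [5], applied to the physical states. The second is the zero-initial-error version of the notion in [18].

**Definition 1.** Let all $d_i\equiv0$. The platoon is *String Stable* if for each $\rho>0$ there is $\delta>0$ such that, for all $N$,
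$$\max_i|\chi_i(0)|<\delta\ \Longrightarrow\ \max_i|\chi_i(t)|<\rho\quad\forall t\ge0 .$$
It is *Asymptotically String Stable* if in addition $\chi_i(t)\to0$ for each $i$.

**Definition 2.** The platoon is *Disturbance String Stable* (DSS) if, starting from uniform flow, $\|\chi_i\|\le C\max_{j\ge0}\|d_j\|$ for all $N$ and $i$. It is *DSS with bounded accelerations* if also $\|\dot v_i\|\le C\max_{j\ge0}\|d_j\|$.

## III. Control tools

### A. Macroscopic information

A *window sequence* is a real sequence with
$$r_0=1,\qquad r_1=2,\qquad 0\le r_{i+1}-r_i\le1,\qquad r_i\to\infty .$$
Put $\varepsilon_i=1/r_i$ and $D_i=\sum_{l=1}^i\varepsilon_l$. Since $r_i\le i+1$, we have $D_i\to\infty$. The running mean of a quantity $z$ along the platoon is
$$\langle z\rangle_0=z_0,\qquad \langle z\rangle_i=(1-\varepsilon_i)\langle z\rangle_{i-1}+\varepsilon_iz_i.\tag{2}$$
The choice $r_i=i+1$ gives the arithmetic mean used in [1]. Because $\varepsilon_{i-1}(1-\varepsilon_i)\le\varepsilon_i$, no vehicle has weight larger than $1/r_i$ in $\langle z\rangle_i$.

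The mean speed is $\mu_i=\langle v\rangle_i$. It should not be confused with the mean *relative* speed used in [1]. We consider three conditions on the windows:
$$\inf_{i\ge1} \frac{r_i}{\sqrt i}>0,\tag{W1}$$
$$\sup_{R\ge2}\ \sum_{i:\ R\le r_i\le R^2}\frac1{r_i^{2}}<\infty,\tag{W2}$$
$$\inf_{i\ge1} \frac{r_i}{i}>0.\tag{W3}$$

Clearly (W3) implies (W2). Under (W2), at most $CR^2$ indices satisfy $R\le r_i\le2R$, and summing over dyadic $R$ gives (W1). Under (W1), dyadic summation gives
$$\#\{i:r_i\le R\}\le CR^2,\qquad \sum_{r_i\le R}\varepsilon_i\le CR,\qquad \sum_{r_i\ge R}\varepsilon_i^3\le \frac CR\qquad(R\ge1).\tag{3}$$

### B. Controller classes

Vehicle $i$ computes $u_i$ and a message $m_i$, of any dimension, which reaches its follower after a delay $\tau_c>0$. We set $u_0=m_0=d_0$. Closed-loop signals are assumed to exist and to be locally bounded.

For a constant speed $\bar v$, a rate $\sigma$ and a horizon $t_f$, define
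$$y_i=(\chi_i,\ v_i-\bar v),\qquad \Psi_i=\langle|y|^2\rangle_i^{1/2},$$
$$|z|_\sigma=\sup_{0\le t\le t_f}e^{-\sigma t}|z(t)|,\qquad b_i=\max\{|u_i|_\sigma,|m_i|_\sigma\}.$$

**Definition 3.** A controller is *admissible* if there is $L\ge1$ such that
$$b_i\le L\left(|y_i|_\sigma+e^{-\sigma\tau_c}b_{i-1}+|\Psi_{i-1}|_\sigma\right)\tag{4}$$
for all $N$, $i\ge1$, $\bar v$, $t_f$ and $\sigma\ge L$, along every trajectory with $d_1=\dots=d_N=0$. It is *density-based* if (4) holds with $\Psi_{i-1}$ replaced by $\langle|\chi|^2\rangle_{i-1}^{1/2}$.

Condition (4) says that the controller looks ahead, leaves a uniform flow at any speed undisturbed, and has a gain that is bounded along the platoon. The controller may be nonlinear, discontinuous, dynamic, and dependent on $i$ and $N$. It may use its own speed, as well as any statistic dominated by a root mean square.

Some gain bound is unavoidable in a notion of macroscopic control. Indeed, the arithmetic mean of the spacing errors, multiplied by $i+1$, is the position error relative to the leader.

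The law of [1], with $u_{i-1}(t)$ replaced by $u_{i-1}(t-\tau_c)$, is density-based. Its macroscopic inputs are signed multiples of standard deviations, and they enter through a linear system.

**Definition 4.** An admissible controller is *identical linear* if, starting from uniform flow,
$$\dot v_i=A\dot v_{i-1}+B\dot\mu_{i-1}+Pd_i .\tag{5}$$
Here $A,B,P\in\mathcal M$ do not depend on $i$ or $N$ and have a finite exponential moment, $A$ and $B$ have no atom at $0$, and $P\neq0$.

## IV. Mesoscopic control law

### A. Control strategy for constant spacing policy

The infrastructure delivers $\mu_{i-1}$ to vehicle $i$ with latency $\theta\ge0$. For $t<0$ we set $\mu_{i-1}(t)=\mu_{i-1}(0)$. The control law is
$$u_i(t)=\kappa\big(\alpha e_i(t)+\mu_{i-1}(t-\theta)-v_i(t)\big)-\hat d_i(t),\tag{6}$$
with gains
$$\kappa>0,\qquad \kappa(\tau+\theta)\le\tfrac14,\qquad 0<\gamma:=\alpha/\kappa\le\tfrac18 .\tag{7}$$
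The last term of (6) is a local disturbance observer:
$$\hat d_i=\kappa\sum_{k=1}^5(1-G_0)^k\Big[v_i(t)-v_i(0)-\int_0^tu_i(t'-\tau)\,dt'\Big],\qquad G_0=\frac{\kappa e^{-s\tau}}{s+\kappa e^{-s\tau}} .\tag{8}$$
The bracket equals $\int_0^td_i$, and $\kappa e^{-s\tau}(1-G_0)/s=G_0$. Hence
$$d_i-e^{-s\tau}\hat d_i=(1-G_0)^5d_i .$$
In particular $\hat d_i\equiv0$ when $d_i\equiv0$, so the law is admissible. It uses no V2V message.

Define
$$G=e^{-s\theta}G_0,\qquad F=1-G,\qquad \varphi=\frac1{s+\alpha G_0},\qquad A=\alpha G_0\varphi=1-s\varphi .$$
Starting from uniform flow, let $x_i$ be the deviation of $p_i$ from uniform motion. Then (1) and (6) give
$$x_i=Ax_{i-1}+(1-A)G\langle x\rangle_{i-1}+\varphi\,\frac{1-G_0}{s}\,(1-G_0)^5d_i.\tag{9}$$

### B. String Stability analysis

Let $\Gamma=2\kappa/(s+2\kappa)$ and $A_i=A(1-\varepsilon_iG)$.

**Lemma 1.** Assume (7).

1. $G_0$, $G$ and $A$ have finite exponential moments, and each is $\Gamma$ times a probability measure. Moreover $G_0(-2\alpha)\le G(-2\alpha)\le3/2$.
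2. $\varphi(t)=A((t,\infty))$, $\varphi(0)=1$, and $e^{2\alpha t}\varphi(t)$ is nondecreasing.
3. For $i\ge1$, $A_i$ is $\Gamma$ times a nonnegative measure of mass $1-\varepsilon_i$, and $A_i((t,\infty))\ge\varphi(t)/4$.

*Proof.* See Appendix A.

By (9) and Lemma 1, the law (6) is identical linear. Since $\|A\|=1$, the predecessor coupling alone leaves no margin for a small-gain argument. We use the following normal form instead. In it the dynamics along the string conserve mass, up to an error that is quadratic in $\varepsilon_i$.

**Lemma 2.** Assume (7) and $0\le\eta_i\le\varepsilon_i$. Let measures, or signals, $X_i,M_i,h_i$ satisfy for $i\ge1$
$$\begin{aligned}X_i&=AX_{i-1}+(1-A)GM_{i-1}+h_i,\\ M_i&=(1-\varepsilon_i-\eta_i)M_{i-1}+\varepsilon_iX_i .\end{aligned}\tag{10}$$
Put
$$E=\alpha G_0GF/s,\qquad g_i=A(X_i-GM_i),\qquad \zeta_i=g_i-\varepsilon_iEM_i,\qquad Z_i=(M_i,\zeta_i)^T .$$
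Then $X_i=g_{i-1}+GM_{i-1}+h_i$ and
$$Z_i=(T_i+\Delta_i)\Big(Z_{i-1}+\begin{bmatrix}0\\h_i\end{bmatrix}\Big),\qquad T_i=\begin{bmatrix}1-\eta_i-\varepsilon_iF&\varepsilon_i\\ \eta_iAG&A_i\end{bmatrix}.\tag{11}$$
The entries of $T_i$ are nonnegative measures, and each column has mass one. The $(1,2)$ entry of $\Delta_i$ is zero, and the norms of its entries add up to at most $22\gamma\varepsilon_i^2$. Consequently $U_{il}=(T_i+\Delta_i)\cdots(T_{l+1}+\Delta_{l+1})$ satisfies
$$\|U_{il}\|\le\exp\Big(22\gamma\sum_{l<k\le i}\varepsilon_k^2\Big).\tag{12}$$

*Proof.* See Appendix B.

**Theorem 1 (sufficiency).** Assume (W1). Apply (6), (8) with gains satisfying (7) and
$$400\,\gamma\,\limsup_{i\to\infty}\ i/r_i^2<1.\tag{13}$$

- (a) The platoon is DSS.
- (b) Under (W2), it is DSS with bounded accelerations.
- (c) Under (W3), it is Asymptotically String Stable. Moreover, for all initial states and disturbances,
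$$\|\chi_i\|\le C\big(\max_j|\chi_j(0)|+\max_j\|d_j\|\big).\tag{14}$$

*Proof.* See Appendix C.

Such gains exist for all $\tau$ and $\theta$. Condition (13) holds automatically when $r_i/\sqrt i\to\infty$.

**Theorem 2 (necessity).**

- (a) If an admissible controller makes the platoon DSS, then (W1) holds.
- (b) If an identical linear controller makes it DSS with bounded accelerations, then (W2) holds.
- (c) If an admissible controller makes it String Stable, then (W3) holds.

*Proof.* See Appendix D for (a) and (c), and Appendix E for (b).

Thus each of (W1), (W2) and (W3) is necessary and sufficient for the corresponding property to be achievable in the stated class. The last result shows that the statistics of [1] cannot replace the mean speed, whatever the windows.

**Theorem 3 (density and variance).** No density-based controller is String Stable. More precisely, for each such controller there is $c>0$ with the following property. For all $V,\delta>0$ there are $N$ and an undisturbed trajectory with
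$$\max_i|\chi_i(0)|<\delta,\qquad \max_i|v_i(0)-v_0(0)|\le V,\qquad \sup_{i,t}|\chi_i(t)|\ge cV .$$

*Proof.* See Appendix F.

Theorem 3 does not contradict [1], where the feedforward term is instantaneous. It shows that this assumption cannot be dropped.

## V. Examples

The examples below are analytical consequences of the results.

*1) Arithmetic mean.* For $r_i=i+1$, all parts of Theorem 1 apply under (7) alone. With $\tau=0.2\,$s and $\theta=0.3\,$s, one can take $\kappa=1/2\ \mathrm s^{-1}$ and $\alpha=1/16\ \mathrm s^{-1}$. These gains come from a positivity argument and are not tuned for performance. For instance, a constant acceleration $d_0$ of the leader gives the steady spacing error $(\kappa^{-1}+\theta)d_0/\alpha$.

*2) Shorter windows.* The table lists what can be achieved. The middle property refers to identical linear controllers, and the other two to all admissible controllers.

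| Order of $r_i$ | DSS | DSS with bounded accelerations | Asymptotic String Stability |
|---|---|---|---|
| $i^a$, $0<a<1/2$ | no | no | no |
| $\sqrt i\,(\log i)^b$, $0\le b<1/2$ | yes | no | no |
| $\sqrt i\,(\log i)^b$, $b\ge1/2$ | yes | yes | no |
| $i^a$, $1/2<a<1$ | yes | yes | no |
| $i$ | yes | yes | yes |

*3) Amplification that the gaps do not reveal.* Let $r_i\sim\sqrt i$, and use (6) with (7) and (13). The spacing errors are bounded uniformly in $N$. However, formula (25) below applies with $c/H=\alpha(\kappa^{-1}+\theta)$, $n\sim\omega^{-4}$ and $\sum_I\varepsilon_i^2\sim2\log(1/\omega)$. The largest acceleration gain in the platoon is therefore at least $N^{\alpha(\kappa^{-1}+\theta)/2-o(1)}$.

## VI. Conclusions

For model (1), macroscopic information can produce String Stability at constant spacing in the presence of delays. The mean speed does so, whereas bounded-gain feedback of density and variance does not. The averaging window must be of order at least $\sqrt i$ to reject disturbances. It must cover a fixed fraction of the vehicles ahead to give String Stability in the sense of Definition 1.

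The analysis assumes exact measurements and a common latency, and the constants are not optimized. The test trajectories in Theorem 2 use speed ranges that grow with $N$, unlike those in Theorem 3, so hard speed limits may change the thresholds. Saturation, errors in the broadcast mean and mixed traffic remain to be studied.

## Appendix

### A. Proof of Lemma 1

Let $K$ be a probability measure and let $a>0$ satisfy $K(-2a)\le2$. Then $J=(2a-aK)/(s+2a)$ has the density
$$a\,e^{-2at}\Big(2-\int_{[0,t]}e^{2at'}K(dt')\Big)\ge0$$
and has mass $1/2$. Since $s+aK=(s+2a)(1-J)$,
$$\frac1{s+aK}=\frac1{s+2a}\sum_{n\ge0}J^n.\tag{15}$$
This is a nonnegative function of $t$ with integral $1/a$, and its product with $e^{2at}$ is nondecreasing. It has an exponential moment, because $J(-\lambda)<1$ for small $\lambda>0$.

First take $K=e^{-s\tau}$ and $a=\kappa$, which is allowed because $e^{2\kappa\tau}\le2$. By (15), $G_0$ is $\Gamma$ times a probability measure, and so is $G$. Here $J(-2\alpha)\le\kappa/(2\kappa-2\alpha)<1$, so the series converges at $s=-2\alpha$. Hence
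$$G_0(-2\alpha)\le\frac{\kappa}{\kappa-2\alpha}\le\frac43,\qquad G(-2\alpha)\le\frac43e^{1/16}<\frac32 .$$

Next take $K=G_0$ and $a=\alpha$. Then $\alpha\varphi$ is a probability density, and $e^{2\alpha t}\varphi(t)$ is nondecreasing. Since $A=\alpha\varphi G_0$ and $\varphi=(1-A)/s$, parts 1 and 2 follow.

The monotonicity gives, for every measure $K$,
$$|(K\varphi)(t)|\le\varphi(t)\int e^{2\alpha t'}|K|(dt').\tag{16}$$
As $\varepsilon_i\le1/2$, we get $\varphi-\varepsilon_iG\varphi\ge0$. So $A_i=\alpha G_0(\varphi-\varepsilon_iG\varphi)$ has the stated form.

Finally, $1\le e^{2\alpha t'}\varphi(t)$ for $t'>t$, and therefore
$$(AG)((t,\infty))=\int_{[0,t]}\varphi(t-t')G(dt')+G((t,\infty))\le\tfrac32\varphi(t).$$
Thus $A_i((t,\infty))\ge(1-\frac32\varepsilon_i)\varphi(t)\ge\varphi(t)/4$. $\square$

### B. Proof of Lemma 2

Write $\varepsilon=\varepsilon_i$, $\varepsilon'=\varepsilon_{i-1}$ and $\eta=\eta_i$. The first line of (10) reads $X_i=g_{i-1}+GM_{i-1}+h_i$. Substituting it gives
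$$M_i=(1-\eta-\varepsilon F)M_{i-1}+\varepsilon(g_{i-1}+h_i),$$
$$g_i=A_i(g_{i-1}+h_i)+AG(\eta+\varepsilon F)M_{i-1}.$$
Now use $g_{i-1}=\zeta_{i-1}+\varepsilon'EM_{i-1}$ and the identity $AGF=(1-A)E$. This gives (11) with
$$\Delta_i=E\begin{bmatrix}\varepsilon\varepsilon'&0\\ (\varepsilon'-\varepsilon)A-\varepsilon\varepsilon'AG+\varepsilon\eta+\varepsilon^2F-\varepsilon^2\varepsilon'E&\ -\varepsilon^2\end{bmatrix}.$$

The mean of $G$ is $\kappa^{-1}+\theta$, so $\|E\|=\alpha(\kappa^{-1}+\theta)\le2\gamma\le1/4$. Also $0\le\varepsilon'-\varepsilon\le\varepsilon\varepsilon'\le2\varepsilon^2$. The three nonzero entries of $\Delta_i$ thus have norms at most $4\gamma\varepsilon^2$, $16\gamma\varepsilon^2$ and $2\gamma\varepsilon^2$.

The statements on $T_i$ follow from Lemma 1 and from $1-\eta-\varepsilon F=(1-\eta-\varepsilon)+\varepsilon G$. They give $\|T_i\|=1$, and hence (12). $\square$

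### C. Proof of Theorem 1

By linearity, we treat follower disturbances, the leader manoeuvre and initial errors separately. In Steps 1–4 we have $\eta_i=0$.

**Step 1: smoothing estimates.** We keep count of the factors $\Gamma$ by treating $\Gamma$ as a formal variable. In $T_i$, write $G$ and $A_i$ as $\Gamma$ times a nonnegative measure. Regard $\Delta_i$, initial values and sources as having degree zero. The recursion then produces polynomials $K=\sum_\nu\Gamma^\nu K_\nu$, whose coefficients are measures or signals.

For $\xi\in[0,1]$ put
$$\|K\|_\xi=\sum_\nu(1-\xi)^\nu\|K_\nu\| .$$
This quantity is submultiplicative, and
$$\|1-\varepsilon_iF\|_\xi=1-\xi\varepsilon_i,\qquad \|A_i\|_\xi=(1-\xi)(1-\varepsilon_i).\tag{17}$$

The density of $\Gamma^{\nu+1}$ is unimodal, with maximum $2\kappa\nu^\nu e^{-\nu}/\nu!\le2\kappa(\nu+1)^{-1/2}$. Since $(1-\Gamma)\Gamma^\nu=s\Gamma^{\nu+1}/(2\kappa)$, we get $\|(1-\Gamma)\Gamma^\nu\|\le2(\nu+1)^{-1/2}$. Splitting $\Gamma^\nu$ into $p$ factors gives $\|(1-\Gamma)^p\Gamma^\nu\|\le C_p(\nu+1)^{-p/2}$. As $(1-\xi)^\nu\ge1/e$ for $\xi\le1/(\nu+1)$, it follows that
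$$\|(1-\Gamma)^pK\|\le C_p\int_0^1\xi^{p/2-1}\|K\|_\xi\,d\xi.\tag{18}$$
Since $1/(1-\Gamma)=1+2\kappa/s$, both $F$ and $1-G_0$ are multiples of $1-\Gamma$ in $\mathcal M$.

**Lemma 3.** Assume (W1), (7) and (13).

1. Let $Z_i=(T_i+\Delta_i)Z_{i-1}+(k_i,k_i')^T$, where $\|Z_0\|_\xi\le1$, $\|k_i\|_\xi\le\varepsilon_i$ and $\|k_i'\|_\xi\le\xi+\varepsilon_i$. Then, for $i\ge1$ and with $C$ independent of $\xi$,
$$\|\zeta_i\|_\xi\le C,\qquad \|M_i\|_\xi\le C\min\{D_i,1/\xi\}.$$
2. For $l<i$, $\|FU_{il}\|\le C(D_i-D_l)^{-3/8}$.

*Proof.* By (13), there is $\Lambda<1/(400\gamma)$ such that $\varepsilon_i^2\le\Lambda/i$ for large $i$. Hence $\limsup\varepsilon_iD_i\le2\Lambda$, and there is $i_0\ge1$ such that
$$22\gamma\varepsilon_i(4D_i+2)\le\tfrac12\qquad(i\ge i_0).$$
Choose $C_1\ge2$, independent of $\xi$, so that the bounds
$$\|\zeta_i\|_\xi\le2C_1,\qquad \|M_i\|_\xi\le4C_1\min\{D_i,1/\xi\}$$
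hold for $1\le i\le i_0$. This is possible because the minimum is at least $1/2$.

Suppose they hold at $i-1\ge i_0$. Then $\|\Delta_iZ_{i-1}\|_\xi\le C_1\varepsilon_i/2$. Using (17) and $(1-\xi)(1-\varepsilon_i)\le1-(\xi+\varepsilon_i)/2$,
$$\|\zeta_i\|_\xi\le2C_1-C_1(\xi+\varepsilon_i)+\tfrac12C_1\varepsilon_i+\xi+\varepsilon_i\le2C_1,$$
$$\|M_i\|_\xi\le(1-\xi\varepsilon_i)\|M_{i-1}\|_\xi+4C_1\varepsilon_i .$$
The second inequality preserves both bounds on $M_i$. This proves part 1.

For part 2, (17) and $\varepsilon_k\le1/2$ give $\|T_k+\Delta_k\|_\xi\le1-\xi\varepsilon_k+22\gamma\varepsilon_k^2$. If $\varepsilon_k\le\xi/6$, then $22\gamma\varepsilon_k^2\le\xi\varepsilon_k/2$. The other indices satisfy $k\le C/\xi^2$ by (3). The sum of $22\gamma\varepsilon_k^2$ over them is at most $C+44\gamma\Lambda\log(1/\xi)$, and $44\gamma\Lambda<1/8$. Therefore
$$\|U_{il}\|_\xi\le C\xi^{-1/8}e^{-\xi(D_i-D_l)/2}.$$
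Part 2 now follows from (18) with $p=1$. $\square$

**Step 2: follower disturbances.** Let $d_0=0$ and $\|d_i\|\le1$. By (9), each of $x_i$, $\dot x_i$ and $\ddot x_i$ solves (10) with $Z_0=0$. In each case the source has the form $h_i=(1-\Gamma)^5\tilde h_i$ with $\|\tilde h_i\|\le C$, because $\varphi(1-G_0)/s$, $\varphi(1-G_0)$ and $s\varphi(1-G_0)$ belong to $\mathcal M$.

Let $\tilde Z_i$ solve (11) with the sources $\tilde h_i$. The two components of $(T_i+\Delta_i)(0,\tilde h_i)^T$ have norms at most $C\varepsilon_i$ and $C$. Part 1 of Lemma 3, applied to $\xi\tilde Z_i/C$, gives $\|\tilde Z_i\|_\xi\le C\xi^{-2}$. By (18),
$$\|Z_i\|=\|(1-\Gamma)^5\tilde Z_i\|\le C\int_0^1\xi^{-1/2}\,d\xi\le C .$$
Since $X_i=\zeta_{i-1}+(G+\varepsilon_{i-1}E)M_{i-1}+h_i$, the signals $x_i$, $\dot x_i$ and $\ddot x_i$ are uniformly bounded. Hence so are $\chi_i$ and $\dot v_i$.

**Step 3: spacing errors caused by the leader.** Let $X_i$ be the transfer function from $x_0$ to $x_i$, and let $M_i=\langle X\rangle_i$. They solve (10) with $h_i=0$ and $X_0=M_0=1$. We can write
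$$X_i=G+FX_i^*,\qquad M_i=1+FM_i^*,\tag{19}$$
where $X_0^*=1$, $M_0^*=0$, and $(X^*,M^*)$ solves (10) with an additional term $-\varepsilon_i$ in the second line. In the variables of Lemma 2,
$$Z_i^*=(T_i+\Delta_i)Z_{i-1}^*-\varepsilon_i\beta_i,\qquad \beta_i=\begin{bmatrix}1\\-AG-\varepsilon_iE\end{bmatrix},\qquad Z_0^*=\begin{bmatrix}0\\A\end{bmatrix}.\tag{20}$$

Part 1 of Lemma 3, applied to $Z_i^*/2$ with $\xi=0$, gives $\|\zeta_i^*\|\le C$ and $\|M_i^*\|\le CD_i$. By (3), $D_i\le Cr_i$. Hence $\|g_i^*\|\le C$, and
$$M_i^*-M_{i-1}^*=\varepsilon_i(g_{i-1}^*-FM_{i-1}^*-1)$$
is uniformly bounded. The same is then true of
$$f_i:=X_i^*-GM_i^*=g_{i-1}^*-G(M_i^*-M_{i-1}^*),\qquad f_0=1 .$$
Since $X_i-X_{i+1}=F(1-A)f_i$ and $x_0=d_0/s^2$,
$$e_{i+1}=\varphi\,\frac Fs\,f_i\,d_0,\qquad \dot e_{i+1}=(1-A)\,\frac Fs\,f_i\,d_0 .$$
All factors are uniformly bounded in $\mathcal M$. Together with Step 2, this proves (a).

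**Step 4: accelerations caused by the leader.** Assume (W2). We have $X_i=G+Fg_{i-1}^*+GFM_{i-1}^*$, so it is enough to bound $\|FM_i^*\|$ for large $i$.

Put $D=D_i$, and let $n$ be the last index with $r_n\le D^{1/4}$. By (3), $D_n\le CD^{1/4}\le D/2$ when $i$ is large. In particular $n<i$. Split the solution of (20) as
$$Z_i^*=\Big(U_{i0}Z_0^*-\sum_{1\le l\le n}\varepsilon_lU_{il}\beta_l\Big)-\sum_{n<l\le i}\varepsilon_lU_{il}\beta_l .$$
By part 2 of Lemma 3, $F$ times the bracket has norm at most $C(1+D_n)(D/2)^{-3/8}\le C$.

The remaining term is the solution of (20) started at index $n$ from $X_n^*=M_n^*=0$. Through (19), it corresponds to the unforced solution of (10) with $X_n=G$ and $M_n=1$, that is, with $Z_n=(1,-\varepsilon_nE)^T$. So $F$ times its first component has norm at most $1+2\|U_{in}\|$. Applying (W2) with $R=D^{1/4}$ and $R=D^{1/2}$,
$$\sum_{n<l\le i}\varepsilon_l^2\le\sum_{D^{1/4}\le r_l\le D}\varepsilon_l^2+\frac1D\sum_{1\le l\le i}\varepsilon_l\le C .$$
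Thus $\|U_{in}\|\le C$ by (12). Together with Step 2, this proves (b).

**Step 5: initial errors.** Assume (W3), $d_i\equiv0$ and $\max_i|\chi_i(0)|\le\delta$.

*The recursion for the gaps.* Put $\tilde p_j=p_j+j\Delta\bar p$, $w_0=0$ and $w_i=\langle\tilde p\rangle_{i-1}-\langle\tilde p\rangle_i$. From (2),
$$r_iw_i=(r_{i-1}-1)w_{i-1}+e_i.\tag{21}$$
This is the second line of (10) for $(X,M)=(e,w)$, with $\eta_i=(r_i-r_{i-1})/r_i\le\varepsilon_i$.

The Laplace transform of (1), (6) is
$$v_i=\alpha G_0e_i+G\mu_{i-1}+v_i(0)\frac{1-G_0}s+\mu_{i-1}(0)\frac{G_0-G}s .$$
It also holds for $i=0$ if we set $\mu_{-1}\equiv v_0$. Subtracting consecutive equations gives
$$\dot e_i=\alpha G_0(e_{i-1}-e_i)+G\dot w_{i-1}+n_i,\qquad n_i=\dot e_i(0)\frac{1-G_0}s+\dot w_{i-1}(0)\frac{G_0-G}s.\tag{22}$$
Solving for $e_i$ gives the first line of (10), with
$$h_i=\big[e_i(0)-w_{i-1}(0)G+n_i\big]\varphi .$$
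By (21), $|w_i(0)|\le\delta$ and $|\dot w_i(0)|\le\delta$. By Lemma 1, $G$ and the tails of $G_0$ and $G$ are integrable against $e^{2\alpha t}$. Hence (16) gives $|h_i(t)|\le C_0\delta\varphi(t)$.

*A comparison sequence.* Let $\pi_i\in[0,1]$ solve (21) with $e_i\equiv1$ and $\pi_0=0$. Put $\bar\pi_i=1-\pi_i$. Then
$$\pi_i=(1-\eta_i)\pi_{i-1}+\varepsilon_i\bar\pi_{i-1},\qquad \bar\pi_i=\eta_i\pi_{i-1}+(1-\varepsilon_i)\bar\pi_{i-1},$$
and, for $i\ge1$,
$$r_i\bar\pi_i=\sum_{j=1}^i(r_j-r_{j-1})\prod_{l=j}^{i-1}(1-\varepsilon_l).$$
Let $r_l\ge cl$ for all $l$, and keep only the terms with $j\ge j_0:=\lfloor r_i/2\rfloor\ge ci/4$. Their increments add up to $r_i-r_{j_0-1}\ge r_i/2$. Their products are at least $e^{-8/c^2}$, since $1-\varepsilon_l\ge e^{-2\varepsilon_l}$ and $\sum_{j_0\le l<i}\varepsilon_l\le4/c^2$. So $\bar\pi_i\ge c_1>0$ for all $i$.

*The bound.* Let $Z_i^0$ solve (11) with all $\Delta_i$ removed and $Z_0^0=0$. Put $C_2=4C_0/c_1$. We claim that, for all $t$,
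$$|M_i^0(t)|\le C_2\delta\pi_i,\qquad |\zeta_i^0(t)|+|h_{i+1}(t)|\le C_2\delta\bar\pi_i .$$
This is clear for $i=0$. Suppose it holds at $i-1$. Positivity of $T_i$ gives the first inequality at $i$. By part 3 of Lemma 1,
$$|\zeta_i^0(t)|\le C_2\delta\big(\eta_i\pi_{i-1}+\bar\pi_{i-1}A_i([0,t])\big)\le C_2\delta\bar\pi_i-C_0\delta\varphi(t),$$
which gives the second.

The effect of the $\Delta_l$ is
$$Z_i-Z_i^0=\sum_{l=1}^iU_{il}\Delta_l\big(Z_{l-1}^0+(0,h_l)^T\big).$$
Under (W3) we have $\sum\varepsilon_l^2<\infty$, so (12) bounds this sum by $C\delta$. Thus $\|e_i\|\le C\delta$.

By (21), $\|\dot w_{i-1}\|\le\pi_{i-1}\max_{j<i}\|\dot e_j\|$. Then (22) gives
$$\|\dot e_i\|\le C\delta+(1-c_1)\max_{j<i}\|\dot e_j\| ,$$
and $\|\dot e_i\|\le C\delta/c_1$ by induction. This proves String Stability, and (14) follows by superposition with (a).

Finally, $h_i(t)$ and $n_i(t)$ tend to zero, and convolution with a finite measure preserves convergence to zero of bounded signals. Induction on $i$ in (10), (21) and (22) gives $\chi_i(t)\to0$. $\square$

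### D. Proof of Theorem 2, parts (a) and (c)

Fix $\sigma\ge24L$ with $Le^{-\sigma\tau_c}\le1/16$, and let the followers be undisturbed. Put $Y_i=|y_i(0)|$ and $\psi_i=|\Psi_i|_\sigma$.

Integration divides the bound in $|\cdot|_\sigma$ by $\sigma$, and $(1+t)e^{-\sigma t}\le1$. So (1) gives
$$|y_i|_\sigma\le Y_i+(b_i+b_{i-1})/\sigma .$$
Inserting this in (4) yields
$$b_i\le\tfrac14b_{i-1}+2L(Y_i+\psi_{i-1}).\tag{23}$$

Let $Q_i=\max\{\psi_i,b_i/(8L)\}$. The last two inequalities show that both $b_i/(8L)$ and $|y_i|_\sigma$ are at most $Q_{i-1}/2+2Y_i$. Moreover, (2) gives $\psi_i^2\le(1-\varepsilon_i)\psi_{i-1}^2+\varepsilon_i|y_i|_\sigma^2$. Hence
$$Q_i\le\max\{Q_{i-1},4Y_i\},\qquad\text{and}\qquad Q_i\le e^{-\varepsilon_i/3}Q_{i-1}\ \text{ if }Y_i=0 .$$
At time $t_f$, vehicle $N$ is within $b_Ne^{\sigma t_f}\le8LQ_Ne^{\sigma t_f}$ of the position it would have reached at its initial speed. Note also that $\sum_ie_i=p_0-p_N-N\Delta\bar p$.

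(a) Start from uniform flow at speed $\bar v$. Take $d_0\equiv1$ and $t_f=D_N/(3\sigma)$. Then $Q_0\le1$ and all $Y_i$ vanish, so $Q_Ne^{\sigma t_f}\le1$. Therefore
$$\sum_{i=1}^Ne_i(t_f)\ge t_f^2/2-8L .$$
DSS forces $D_N^2\le CN$. Since $D_N\ge N/r_N$, (W1) follows.

(c) Take $\rho=1$ in Definition 1, and let $\delta'=\delta/2$. Choose
$$N=2n,\qquad e_i(0)=0,\qquad v_i(0)=\bar v+\delta'\max\{n-i,0\},\qquad t_f=\frac{D_{2n}-D_n}{3\sigma}.$$
Then $Q_n\le4\delta'n$, and $Y_i=0$ for $i>n$. Consequently
$$2n\ge\sum_{i=1}^{2n}e_i(t_f)\ge\delta'n\,t_f-32L\delta'n .$$
So $n/r_{2n}\le D_{2n}-D_n\le C$ for every $n$. Since $r_i$ is nondecreasing, (W3) follows. $\square$

### E. Proof of Theorem 2, part (b)

In this appendix $A$, $B$ and $P$ are those of (5). By part (a), (W1) holds. The transfer functions from $d_j$ to $\dot v_i$ are bounded on $\operatorname{Re}s\ge0$, uniformly in $i$ and $j$. For $d_0\equiv1$, the signal $e_1=(1-A-B)/s^3$ is bounded, so $1-A-B=O(s^2)$ at the origin.

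**Step 1: structure of the controller.** Fix $s$ with $\operatorname{Re}s>0$ and $P(s)\ne0$. Consider the numerical recursion
$$X_i=AX_{i-1}+BM_{i-1},\qquad M_i=(1-\varepsilon_i)M_{i-1}+\varepsilon_iX_i\qquad(i>n\ge2).$$
The responses to inputs at vehicles $n-1$ and $n$ span all values of $(X_n,M_n)$. Hence every solution is bounded.

Step $i$ has determinant $A(1-\varepsilon_i)$, and $\varepsilon_i\to0$. It follows that $|A(s)|\le1$. By continuity this holds on $\operatorname{Re}s\ge0$. Since $A(+\infty)=0$, the maximum principle gives $|A|<1$ on $\operatorname{Re}s>0$.

Define $G=B/(1-A)$, $F=1-G$ and $q_i=A(X_i-GM_i)/M_i$. As in Appendix B,
$$\begin{aligned}M_i&=(1-\varepsilon_iF+\varepsilon_iq_{i-1})M_{i-1},\\ (1-\varepsilon_iF+\varepsilon_iq_{i-1})\,q_i&=A(1-\varepsilon_iG)q_{i-1}+\varepsilon_iAGF .\end{aligned}\tag{24}$$

Suppose that $\operatorname{Re}F(s)=-2\lambda<0$ at some point of the open right half-plane. We may assume $P(s)\neq0$. Start from $(X_n,M_n)=(G,1)$, so that $q_n=0$. Since $|A(s)|<1$, the recursion preserves the disc $|q|\le\lambda$ when $n$ is large. Then
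$$|M_i|\ge\prod_{n<l\le i}(1+\lambda\varepsilon_l)\to\infty,$$
which is a contradiction.

So both $F$ and $1-A$ have nonnegative real part on $\operatorname{Re}s>0$. Both are real on the real axis, meromorphic at $0$, and equal to $1$ at $+\infty$. The leading term of each at $0$ is therefore a positive multiple of $s^k$ with $|k|\le1$. Their product is $1-A-B=O(s^2)$, which forces
$$1-A=Hs+O(s^2),\qquad F=cs+O(s^2),\qquad H,c>0 .$$

**Step 2: low-frequency amplification.** This step uses only (W1), the bound $|A|\le1$ and the two expansions above. Take $s=\jmath\omega$ with $\omega>0$ small, and consider the response to the leader: $X_0=M_0=1$ and $q_0=AF$.

For small $\omega$ we have $|F|\le2c\omega$ and $|GF|\le3c\omega$. If $|q_{i-1}|\le6c\omega$ and $20c\omega\le1$, then (24) gives
$$|q_i|\le6c\omega\,\frac{1-\varepsilon_i/2+2c\omega\varepsilon_i}{1-8c\omega\varepsilon_i}\le6c\omega .$$
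Hence $q_i=O(\omega)$ uniformly in $i$.

Let $I=\{i:\omega^{-1}\le r_i\le\omega^{-2}\}$ and $n=\max I$. Since $\operatorname{Re}F=O(\omega^2)$, (24) and (3) give
$$\log|M_n|=\sum_{i=1}^n\varepsilon_i\big(\operatorname{Re}q_{i-1}+O(\omega^2)\big)=\operatorname{Re}\sum_{I}\varepsilon_iq_{i-1}+O(1).$$
The second line of (24) can be written as
$$(q_i-q_{i-1})+(1-A)q_{i-1}=\varepsilon_i\big(cs-q_{i-1}+O(\omega^2)\big).$$
On $I$, the sequence $\varepsilon_i$ is monotone and at most $\omega$. Summation by parts then gives $\sum_I\varepsilon_i^k(q_i-q_{i-1})=O(\omega^{k+1})$ for $k=1,2$. By (3), $\sum_I\varepsilon_i^3=O(\omega)$ and $\sum_I\varepsilon_i^2=O(1/\omega)$.

Multiply the last display by $\varepsilon_i^2$ and sum over $I$. This gives $\sum_I\varepsilon_i^2q_{i-1}=O(\omega)$. Multiplying instead by $\varepsilon_i$, we obtain
$$(1-A)\sum_I\varepsilon_iq_{i-1}=cs\sum_I\varepsilon_i^2+O(\omega).$$
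Since $cs/(1-A)=c/H+O(\omega)$, we conclude that
$$\log|M_n(\jmath\omega)|=\frac cH\sum_{I}\varepsilon_i^2+O(1).\tag{25}$$

The function $M_n$ is an average of acceleration transfer functions, so the left side is bounded above. This gives the bound in (W2) for all large $R=1/\omega$. For bounded $R$, only finitely many indices are involved. $\square$

### F. Proof of Theorem 3

Take $\sigma$ as in Appendix D. For a density-based controller, (23) holds with $\psi_i=|\langle|\chi|^2\rangle_i^{1/2}|_\sigma$. Neither $\psi_i$ nor $b_i$ depends on $\bar v$. We may therefore choose $\bar v=v_i(0)$ separately for each $i$, which makes $Y_i=|\chi_i(0)|$.

Put $c=1/(2\sigma)$ and $\rho=cV$. Suppose that $|\chi_i(t)|<\rho$ on all undisturbed trajectories that satisfy the two conditions on the initial state. Fix an integer $\ell$ with $V/\ell<\min\{\delta,\rho\}$. For integers $n,k\ge1$, take $N=n+\ell+k$, $e_i(0)=0$ and
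$$v_i(0)=v_0(0)\quad(i\le n),\qquad v_{n+j}(0)=v_0(0)-V\min\{j/\ell,1\}\quad(j\ge1).$$

By induction from (23), $b_i=0$ and $\chi_i\equiv0$ for $i\le n$. Each of the other $\ell+k$ vehicles has weight at most $1/r_n$ in any running mean. Hence
$$\psi_i\le\rho_n:=\rho\sqrt{(\ell+k)/r_n}.$$
Moreover, $Y_i\le\rho$ for all $i$, and $Y_i=0$ for the last $k$ vehicles. Iterating (23) gives $b_N\le3L(4^{-k}\rho+\rho_n)$.

At $t_f=k/\sigma$ we obtain
$$(\ell+k)\rho\ \ge\ \sum_ie_i(t_f)\ \ge\ \frac{Vk}\sigma-3L\big(\rho+e^k\rho_n\big).$$
Let $n\to\infty$, so that $\rho_n\to0$. Then divide by $k$ and let $k\to\infty$. The result is $\rho\ge V/\sigma=2\rho$, a contradiction. $\square$
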